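\documentclass{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\Ist}{I^{\mathrm{st}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Symmetry breaking in convolutional networks]{Spontaneous breaking of translation invariance\\ in the large deviations of convolutional networks}
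\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probability that a Gaussian convolutional network with many channels produces an atypical output covariance is governed by a variational problem for the covariances of its hidden layers. We ask whether a translation-invariant deviation is always produced in a translation-invariant way. For linear networks with periodic padding, the answer is yes up to two hidden layers and no from three on. If the output covariance is $t$ times its typical value, the symmetry breaks at a sharp threshold $t_c$ which does not depend on the input covariance. For one-dimensional filters of size two on long signals, we prove that $t_c$ tends to $e^\pi$ with the depth. For square filters it is asymptotically smaller, and in dimension three or more it tends to $1$. Far above the threshold, translation-invariant hidden layers overestimate the rate function by an unbounded factor. The symmetry breaking survives small nonlinearities.
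\end{abstract}

\maketitle

\section{Introduction}

Convolutional neural networks (CNNs) are built around a symmetry: with stride one and periodic padding, every layer commutes with the translations of the image. As the number of channels diverges, a random CNN approaches a Gaussian process \cite{BD,GRA,Novak}. If the covariance of the first layer is translation invariant, then so are the limiting covariances of all the others.

Large deviation principles (LDPs) describe departures from this limit. For fully connected networks (FCNNs) they were proved in \cite{ABH,MPPTT,MPT,Vogel}, and the resulting variational problems serve as models of feature learning \cite{PTZ,Yang}. For CNNs the LDP is due to Bassetti, De Palma and Ladelli \cite{BDL}. Their rate function for the output covariance is an infimum over the hidden covariances, and its minimizers tell what the hidden layers do when the deviation occurs. For linear FCNNs the minimizers are explicit \cite{Yang}. For linear CNNs there is a representation by Wishart matrices \cite{BGIPR}, and a related convolutional objective is optimized numerically in \cite{MAA}. We know of no theorem on the minimizers for deep CNNs.

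This paper considers the following question. {\it Suppose that the architecture, the input covariance and the prescribed output covariance are translation invariant. Must the optimal hidden covariances be translation invariant too?} We treat linear networks. There a positive answer would mean that the rate function can be computed one Fourier mode at a time, and that it does not depend on the filters. We obtain:
\begin{enumerate}
\item A classification of the architectures for which the symmetry can break on large images. Three hidden layers are necessary and sufficient (\textbf{Theorem~\ref{thm:dich}}).
\item A sharp threshold $t_c$ for the event that the output covariance is $t$ times its typical value, with an explicit upper bound (\textbf{Theorems~\ref{thm:tc} and \ref{thm:upper}}).
\item The large-depth limit $t_c\to e^\pi$ for one-dimensional filters of size two, and a different behaviour in every higher dimension (\textbf{Theorem~\ref{thm:deep}}).
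\item The order $\log t$ of the rate function of deep networks in the broken phase, in place of $\log^2t$ (\textbf{Theorem~\ref{thm:tail}}).
\item Symmetry breaking for the conditioned network, including weakly nonlinear ones (\textbf{Proposition~\ref{prop:cond}}).
\end{enumerate}

The main difficulty is the lower bound in (3). It asserts that a given path is the global minimizer of a non-convex functional of many non-commuting matrices, uniformly in their size and up to the point where that path becomes unstable.

Rare events are known to break symmetries in other models, such as driven diffusive systems \cite{BoDe} and random graphs \cite{CV}. In Bayesian FCNNs, a breaking of the permutation symmetry between neurons is described in \cite{vMS}; that symmetry acts trivially on covariances. The closest analogue of our transition is in the physics literature on the KPZ equation, where a large spatially averaged height is reached through non-uniform profiles \cite{SSM}. Two ingredients of our proof are inspired by that field. They are the time reversal of the one-dimensional weak-noise theory, used in \cite{SM}, and the special role of inverse-gamma and inverse-Wishart weights for directed polymers \cite{ABO,Sep}. We use no result from these works.

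Section \ref{sec:setting} describes the networks and recalls the LDP, and Section \ref{sec:main} contains the statements. In Section \ref{sec:loops} the question is turned into an inequality for loops of positive definite matrices. The proofs are in Section \ref{sec:proofs} and in the Appendix.

\section{Translation-invariant networks: setting of the problem}\label{sec:setting}

Images are indexed by the torus $(\Z/N\Z)^D$, and there are $P$ inputs. A channel, evaluated on all inputs, is a vector $v=[v_{i,\mu}]\in\R^d$ with $d=N^DP$. Translations act by $(S_mv)_{i,\mu}=v_{i+m,\mu}$. A symmetric $d\times d$ matrix is \emph{stationary} if it commutes with every $S_m$.

The network has $L$ hidden layers, channel numbers $C_0,\dots,C_{L+1}$, and masks $\CM_0,\dots,\CM_L\subset\Z^D$. The mask $\CM_\ell$ contains $0$ and has $M_\ell$ points. Starting from the input channels $h^{(0)}_c=x_c$, set
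\[
h^{(\ell+1)}_c=\frac1{\sqrt{M_\ell C_\ell}}\sum_{c'=1}^{C_\ell}\sum_{m\in\CM_\ell}W^{(\ell)}_{m,c',c}\,S_m\,\sigma\big(h^{(\ell)}_{c'}\big),\qquad \ell=0,\dots,L,
\]
where $\sigma$ acts entrywise and is omitted for $\ell=0$. \emph{Except in Proposition \ref{prop:cond}, $\sigma$ is the identity.}

\begin{assumption}[Gaussian prior, infinite channels]\label{A1}
The weights are independent standard Gaussians, and $C_\ell=C_\ell(n)$ satisfies $C_\ell(n)/n\to\alpha_\ell\in(0,\infty)$ for $\ell=1,\dots,L$.
\end{assumption}

Given layer $\ell$, the channels of layer $\ell+1$ are independent centred Gaussian vectors with covariance
\[
\bK^{(\ell+1,n)}=\Phi_\ell\Big(\frac1{C_\ell}\sum_{c}\sigma(h^{(\ell)}_c)\sigma(h^{(\ell)}_c)^\top\Big),
\qquad
\Phi_\ell A:=\frac1{M_\ell}\sum_{m\in\CM_\ell}S_mAS_m^\top .
\]
The first covariance $\bK^{(1)}=\Phi_0(C_0^{-1}\sum_cx_cx_c^\top)$ is deterministic.

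\begin{assumption}[Invariance]\label{A2}
The matrix $\bK^{(1)}$ is stationary and positive definite. The read-out is pointwise, that is, $\CM_L=\{0\}$.
\end{assumption}

Under this assumption the law of the network is translation invariant, and each $\bK^{(\ell,n)}$ converges in probability to $\bK^{(1)}$.

\subsection{Examples}

\begin{example}[Global first filter]
If $\CM_0=\{0,\dots,N-1\}^D$, then $\bK^{(1)}$ is the spatial autocorrelation of the inputs. It is stationary for all inputs, and positive definite for generic inputs when $C_0\ge P$.
\end{example}

\begin{example}[Translated input channels]
If the list $x_1,\dots,x_{C_0}$ is invariant under translations, then $\bK^{(1)}$ is stationary for every $\CM_0$. For $P=1$ and a one-hot encoding of the position, it is a multiple of the identity.
\end{example}

\subsection{Optimal paths}
Let $\tau=d^{-1}\tr$ and $\psi(x)=x-1-\log x$. For $A,B\succ0$ we write $\tau f(B^{-1}A)$ for the mean of $f$ over the eigenvalues of $B^{-1}A$, and
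\[
\CD(A\mid B):=\tau\psi(B^{-1}A)=\tau(B^{-1}A)-1-\tau\log A+\tau\log B\ \ge0 .
\]
By \cite[Theorem 3.3]{BDL}, the sequence $(\bK^{(2,n)},\dots,\bK^{(L+1,n)})$ satisfies an LDP with speed $n$ and good rate function
\begin{equation}\label{eq:rate}
\sum_{\ell=1}^L\alpha_\ell I_\ell(Q_{\ell+1}\mid Q_\ell),\qquad Q_1=\bK^{(1)} .
\end{equation}
Here $I_\ell(\cdot\mid Q)$ is the Cram\'er rate function of $\Phi_\ell(ZZ^\top)$ with $Z\sim\mathcal N(0,Q)$. For $Q\succ0$, the Cram\'er rate function of $ZZ^\top$ is $\frac d2\CD(\cdot\mid Q)$ on positive definite matrices and $+\infty$ elsewhere. The contraction principle \cite{DZ} therefore gives
\begin{equation}\label{eq:layer}
I_\ell(Q'\mid Q)=\tfrac d2\min\{\CD(A\mid Q):\ A\succ0,\ \Phi_\ell A=Q'\},\qquad\min\emptyset=+\infty .
\end{equation}
In particular, a path of finite cost consists of positive definite matrices. The rate function $I_{L+1}(Q)$ of the output covariance is the minimum of \eqref{eq:rate} over the paths with $Q_{L+1}=Q$. We call the minimizers \emph{optimal paths}.

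\begin{definition}
For stationary $Q\succ0$, let $\Ist(Q)$ be the minimum of \eqref{eq:rate} over paths of stationary matrices with $Q_{L+1}=Q$. The symmetry is \emph{broken at $Q$} if $I_{L+1}(Q)<\Ist(Q)$, that is, if no optimal path is stationary.
\end{definition}

\section{Main results}\label{sec:main}

Assumptions \ref{A1} and \ref{A2} hold throughout. The function $\Ist$ is explicit. For $t>0$, let $\gamma(t)>-\min_\ell\alpha_\ell$ be the solution of $\prod_{\ell=1}^L(1+\gamma/\alpha_\ell)=t$. If $t_1,\dots,t_d$ are the eigenvalues of $(\bK^{(1)})^{-1}Q$, then by Lemma \ref{lem:fc}
\begin{equation}\label{eq:Ist}
\Ist(Q)=\frac12\sum_{j=1}^d\sum_{\ell=1}^L\alpha_\ell\,\psi\big(1+\gamma(t_j)/\alpha_\ell\big).
\end{equation}

\subsection{Symmetry breaking and the critical gain}

\begin{theorem}[Which architectures break the symmetry]\label{thm:dich}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that $M_\ell=1$ for all $2\le\ell\le L-1$, as is automatic when $L\le2$. Then for every stationary $Q\succ0$ the optimal path is unique and stationary.
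\item[(b)] Otherwise there is $N_0$, depending only on $\CM_1,\dots,\CM_{L-1}$, with the following property. For $N\ge N_0$ and every stationary $Q\succ0$, the symmetry is broken at $tQ$ for all large $t$.
\end{itemize}
\end{theorem}

The simplest deviation multiplies the typical output covariance $\bK^{(1)}$ by a \emph{gain} $t$.

\begin{theorem}[Critical gain]\label{thm:tc}
There is $t_c\in(1,\infty]$, independent of $\bK^{(1)}$, such that the optimal path to $t\bK^{(1)}$ is unique and stationary for $0<t<t_c$, and the symmetry is broken at $t\bK^{(1)}$ for $t>t_c$. Moreover $t_c\ge1+c$, where $c>0$ depends only on $L$ and $M_1,\dots,M_{L-1}$.
\end{theorem}

For quantitative results we take all hidden layers alike.

\begin{assumption}[Homogeneous network]\label{A3}
We have $L\ge3$, $\alpha_1=\dots=\alpha_L=\alpha$, and $\CM_1=\dots=\CM_{L-1}=\{0,\dots,w-1\}^D$ with $w\ge2$.
\end{assumption}

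\begin{theorem}[Upper bound on the critical gain]\label{thm:upper}
Let Assumption \ref{A3} hold, and let
\[
t>\big(1-\sin(\pi/L)\big)^{-L}.
\]
Then there is $c>0$ such that $I_{L+1}(t\bK^{(1)})\le\Ist(t\bK^{(1)})-cd$ for all large $N$.
\end{theorem}

\subsection{Deep networks}
The bound in Theorem \ref{thm:upper} involves neither $w$ nor $D$, and it tends to $e^\pi\approx23.14$ as $L\to\infty$. Whether it is asymptotically sharp depends on the dimension. Put $\bar t_c(L)=\limsup_{N\to\infty}t_c$.

\begin{theorem}[Critical gain at large depth]\label{thm:deep}
Let Assumption \ref{A3} hold.
\begin{itemize}
\item[(a)] Let $D=1$ and $w=2$. For every $t<e^\pi$ there is $L_0$ such that $t_c\ge t$ for all $L\ge L_0$ and all $N,P$. Consequently
\[
\lim_{L\to\infty}\bar t_c(L)=e^\pi .
\]
\item[(b)] If $D=2$, then $\limsup_{L\to\infty}\bar t_c(L)<e^\pi$.
\item[(c)] If $D\ge3$, then $\lim_{L\to\infty}\bar t_c(L)=1$.
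\end{itemize}
\end{theorem}

By \eqref{eq:Ist}, $\frac L{\alpha d}\Ist(t\bK^{(1)})\to\frac14\log^2t$ as $L\to\infty$, which corresponds to a log-normal tail. The true rate function is of smaller order.

\begin{theorem}[The broken phase]\label{thm:tail}
Let Assumption \ref{A3} hold. There is an absolute constant $C$ such that, for $t\ge e^\pi$,
\[
\limsup_{L\to\infty}\limsup_{N\to\infty}\frac L{\alpha d}\,I_{L+1}(t\bK^{(1)})\le C\log t .
\]
If $D=1$ and $w=2$, this order is exact: $\frac L{\alpha d}I_{L+1}(t\bK^{(1)})\ge\frac14\log t-\frac18$ for all $L,N,P$.
\end{theorem}

\subsection{The conditioned network}
Let $\mathcal S$ be the space of stationary matrices. Distances are measured in the operator norm $\|\cdot\|$.

\begin{proposition}\label{prop:cond}
Suppose that the symmetry of the linear network is broken at $Q$. Then there is $\rho>0$ such that, for every $\delta\in(0,\rho]$, the following holds for some $\eta,c>0$. For every measurable activation with $|\sigma(x)-x|\le\eta(1+|x|)$, and all large $n$,
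\[
\PP\Big(\max_{2\le\ell\le L}\dist(\bK^{(\ell,n)},\mathcal S)\le\rho\ \Big|\ \|\bK^{(L+1,n)}-Q\|\le\delta\Big)\le e^{-cn}.
\]
\end{proposition}

This covers, for instance, leaky ReLU activations with slope close to one. The conditional law is translation invariant, while its typical samples stay away from $\mathcal S$.

\subsection{Comparison with the fully connected case}
If $\CM_1=\dots=\CM_L=\{0\}$, the network is an FCNN with $d$ inputs. Its rate function is \eqref{eq:Ist} and its optimal path is unique; compare \cite{Yang}. Hence a gain $t<t_c$ has exactly the same cost in a CNN as in an FCNN, and a gain $t>t_c$ is strictly cheaper in the CNN.

\begin{remark}[Bayesian reading]
Regard layer $L$ as the output, and observe on it $C_L$ noiseless label channels with empirical covariance $Q$. The likelihood is proportional to $\exp(-\frac d2C_L\CD(Q\mid\bK^{(L,n)}))$. Optimal paths thus minimize the prior rate plus the scaled negative log-likelihood, which is the type of objective used for deep kernel machines \cite{MAA,Yang}. In the broken phase this objective has several global minimizers, since a translate of a minimizer is a minimizer.
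\end{remark}

\section{A reformulation in terms of loops}\label{sec:loops}

Congruence by an invertible stationary matrix commutes with each $\Phi_\ell$, and it preserves $\CD$ and stationarity. From now on we may therefore take $\bK^{(1)}=\id$. By \eqref{eq:layer},
\begin{equation}\label{eq:action}
I_{L+1}(Q)=\frac d2\min\CA(A),\qquad\CA(A):=\sum_{\ell=1}^L\alpha_\ell\,\CD(A_\ell\mid\Phi_{\ell-1}A_{\ell-1}).
\end{equation}
The minimum is over positive definite $A_0=\id,A_1,\dots,A_L=Q$. The optimal paths are the sequences $Q_{\ell+1}=\Phi_\ell A_\ell$ obtained from the minimizers.

The effect of a convolution is measured by
\[
b_\ell(A):=\tau\log\Phi_\ell A-\tau\log A .
\]
By strict concavity of $\log\det$, we have $b_\ell(A)\ge0$, with equality if and only if $A$ commutes with $S_m$ for all $m\in\CM_\ell$. So a convolution increases the determinant at no cost, provided that it acts on a matrix without this symmetry.

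The first part of the next lemma concerns FCNNs and rests on a standard geodesic convexity argument. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:fc}
\leavevmode
\begin{itemize}
\item[(a)] Given $A_0=\id$ and $A_L=Q\succ0$, the sum $\sum_\ell\alpha_\ell\CD(A_\ell\mid A_{\ell-1})$ has a unique minimizer. On the eigenspace of $Q$ with eigenvalue $t$, it is the scalar $A_\ell=\prod_{j\le\ell}(1+\gamma(t)/\alpha_j)$.
\item[(b)] If $Q\succ0$ commutes with $S_m$ for all $m\in\CM_\ell$, then $I_\ell(Q'\mid Q)\ge\frac d2\CD(Q'\mid Q)$ for all $Q'\succ0$. Equality holds when $Q'$ is stationary.
\end{itemize}
\end{lemma}

If $Q$ is stationary, so is the minimizer in (a), because it is a function of $Q$. This proves \eqref{eq:Ist}.

\begin{definition}
A \emph{loop} is a sequence $U_0,\dots,U_L$ of positive definite matrices with $U_0=U_L=\id$. We set
\[
R_\ell=(\Phi_{\ell-1}U_{\ell-1})^{-1}U_\ell,\qquad c_\ell=\tau\psi(R_\ell),\qquad
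\CC=\sum_{\ell=1}^Lc_\ell,\qquad\CB=\sum_{\ell=1}^{L-1}b_\ell(U_\ell).
\]
\end{definition}

By telescoping, $\CB=-\sum_\ell\tau\log R_\ell$. Also $\CC>0$ unless the loop is constant.

Fix $t>0$, and put $\gamma=\gamma(t)$ and $s_\ell=1+\gamma/\alpha_\ell$. Every path from $\id$ to $t\id$ can be written as $A_\ell=s_1\cdots s_\ell U_\ell$ with $U$ a loop. The scalar identity
$\alpha_\ell[\psi(s_\ell x)-\psi(s_\ell)]=(\alpha_\ell+\gamma)\psi(x)+\gamma\log x$
gives the \emph{excess} of this path over the best stationary one:
\begin{equation}\label{eq:excess}
\CA(A)-\tfrac2d\Ist(t\id)=\sum_{\ell=1}^L(\alpha_\ell+\gamma)c_\ell-\gamma\CB .
\end{equation}
If all $\alpha_\ell$ equal $\alpha$, then $\gamma/(\alpha+\gamma)=1-t^{-1/L}$. In that case
\begin{equation}\label{eq:kappa}
\text{the symmetry is broken at }t\id\iff1-t^{-1/L}>\kappa:=\inf_{\text{loops with }\CB>0}\frac{\CC}{\CB}.
\end{equation}

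\begin{lemma}\label{lem:crude}
Every loop satisfies $\CB\le C\,\CC$, where $C$ depends only on $L$ and $M_1,\dots,M_{L-1}$.
\end{lemma}

This is also proved in Appendix \ref{app}. Theorem \ref{thm:deep}(a) says that, for one-dimensional filters of size two, the best constant is asymptotic to $L/\pi$.

\section{Proofs}\label{sec:proofs}

The first two subsections prove Theorems \ref{thm:dich}--\ref{thm:upper}. The next three prove Theorem \ref{thm:deep}(a), and the last two prove the remaining statements on deep networks.

\subsection{Proof of Theorem \ref{thm:tc}}
Consider a non-constant loop. Its excess \eqref{eq:excess} is positive for $-\min_\ell\alpha_\ell<\gamma\le0$, and it is an affine function of $\gamma$. Let $\gamma_c\in[0,\infty]$ be the infimum of those $\gamma>0$ for which some loop has negative excess.

An affine function that is positive at $0$ and non-negative on $(0,\gamma_c)$ is positive on $[0,\gamma_c)$. So for $\gamma<\gamma_c$ the constant loop is the only minimizer. If a loop has negative excess at some $\gamma>0$, its excess stays negative for all larger $\gamma$. Hence the symmetry is broken for $\gamma>\gamma_c$.

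As $\gamma(\cdot)$ is increasing, the threshold is $t_c=\prod_\ell(1+\gamma_c/\alpha_\ell)$. Lemma \ref{lem:crude} gives $\gamma_c\ge\min_\ell\alpha_\ell/C$, whence $t_c\ge1+1/C$. \qed

\subsection{Proofs of Theorems \ref{thm:dich} and \ref{thm:upper}}
In the situation of Theorem \ref{thm:dich}(a), Lemma \ref{lem:fc}(b) applies to every step of every path of finite cost. For $\ell=1$ this is because $Q_1=\id$, and for $\ell\ge2$ because $\CM_\ell=\{0\}$. The claim then follows from Lemma \ref{lem:fc}(a).

For the other statements we perturb the stationary path by a standing wave. Let $Q\succ0$ be stationary, and let $k\in\frac{2\pi}N\Z^D$ with $2k\notin2\pi\Z^D$. The space $\{[e^{\mathrm ik\cdot i}a_\mu]:a\in\mathbb C^P\}$ is invariant under $Q$, so it contains a unit eigenvector $e$. It satisfies $e^\top e=0$ and $S_me=e^{\mathrm ik\cdot m}e$. The real and imaginary parts of $e$ span a translation-invariant plane $V$, on which $Q$ is a scalar $t$.

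For $\zeta\in\mathbb C$ put $B(\zeta)=\zeta ee^\top+\bar\zeta\bar e\bar e^\top$. This is a real symmetric traceless matrix supported on $V$, and
\[
\tr B(\zeta)^2=2|\zeta|^2,\qquad\Phi_\ell B(\zeta)=B(\phi_\ell(2k)\zeta),\qquad
\phi_\ell(q):=\frac1{M_\ell}\sum_{m\in\CM_\ell}e^{\mathrm iq\cdot m}.
\]
Let $r_\ell=|\phi_\ell(2k)|$, and take $y_\ell\ge0$ with $y_0=y_L=0$. Choose $\zeta_\ell$ of modulus $y_\ell$, with the same argument as $\phi_{\ell-1}(2k)\zeta_{\ell-1}$ whenever the latter is non-zero. On $V$, multiply the best stationary path by $\id+\varepsilon B(\zeta_\ell)$. On $V^\perp$, leave it unchanged.

The action is additive over the two blocks, and the computation behind \eqref{eq:excess} applies on $V$. Expanding to second order, $d\cdot\CA$ changes by $\varepsilon^2\mathcal Q+O(\varepsilon^3)$, where
\begin{equation}\label{eq:form}
\mathcal Q=\sum_{\ell=1}^L(\alpha_\ell+\gamma)(y_\ell-r_{\ell-1}y_{\ell-1})^2-\gamma\sum_{\ell=1}^{L-1}(1-r_\ell^2)y_\ell^2,\qquad\gamma=\gamma(t).
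\end{equation}
The computation involves only $2\times2$ matrices, so for fixed $t$ and $y$ the remainder is uniform in $k$ and $N$.

\begin{proof}[Proof of Theorem \ref{thm:dich}(b)]
Let $2\le j\le L-1$ and $M_j\ge2$. We claim that $|\phi_j|<1/2$ somewhere. If $M_j\le3$, choose $q$ so that two terms cancel. If $M_j\ge4$, note that $|\phi_j|^2$ has mean $1/M_j\le1/4$ while $\phi_j(0)=1$.

The trigonometric polynomial $\phi_{j-1}$ is non-zero on a dense open set. Hence for all large $N$ there is $k$ with $r_j<1/2$ and $r_{j-1}>0$. Take $y_j=1$, $y_{j-1}=1/(2r_{j-1})$, and all other $y_\ell$ equal to zero. The coefficient of $\gamma$ in \eqref{eq:form} is then $2r_j^2-\frac12<0$. When $Q$ is multiplied by a factor tending to infinity, $\gamma\to\infty$, so $\mathcal Q$ is eventually negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Now $Q=t\id$ and $r_1=\dots=r_{L-1}=r$. For $y_\ell=\sin(\pi\ell/L)$,
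\[
\mathcal Q=(\alpha+\gamma)\Big[1+r^2-2r\cos\frac\pi L-(1-t^{-1/L})(1-r^2)\Big]\sum_\ell y_\ell^2 .
\]
At $r_*=\cos\frac\pi L\,/\,(1+\sin\frac\pi L)\in(0,1)$, the bracket equals $(1-r_*^2)(\sin\frac\pi L-1+t^{-1/L})$, which is negative. So for a small fixed $\varepsilon$, each plane with $r$ close to $r_*$ lowers $d\cdot\CA$ by at least a fixed amount.

For a cubic mask, $|\phi_\ell|$ takes every value in $[0,1]$. Hence for large $N$ a positive fraction of the frequencies $k$ have $r$ close to $r_*$. Each pair $\pm k$ provides $P$ planes, and all these planes can be chosen mutually orthogonal. Perturbing all of them at once gives the claim.
\end{proof}

\subsection{Time reversal and an a priori bound}\label{sec:reversal}
In Sections \ref{sec:reversal}--\ref{sec:epi} we take $D=1$ and $w=2$. Write $\theta A=S_1AS_1^\top$. Then $\Phi=\frac12(1+\theta)$, and its adjoint with respect to $\tau$ is $\Phi^*=\theta^{-1}\Phi$. For $A'=\theta A$ we have $A^{-1}+A'^{-1}=A^{-1}(A+A')A'^{-1}$. Taking determinants gives
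\begin{equation}\label{eq:binv}
b(A^{-1})=b(A).
\end{equation}

We first study an auxiliary action in which the arguments of $\CD$ are exchanged. For any positive definite path $A=(A_0,\dots,A_L)$, let
\begin{align}
\CR(A)&:=\sum_{\ell=1}^L\CD(\Phi A_{\ell-1}\mid A_\ell)\notag\\
&=\sum_{\ell=1}^L\big[\tau(A_\ell^{-1}\Phi A_{\ell-1})-1\big]+\tau\log A_L-\tau\log A_0-\sum_{\ell=0}^{L-1}b(A_\ell).\label{eq:R}
\end{align}
Define the reversed path $\check A_\ell=\theta^\ell(A_{L-\ell}^{-1})$. Since
\[
\tau(\check A_\ell^{-1}\Phi\check A_{\ell-1})=\tau\big(A_{L-\ell}\,\Phi^*(A_{L-\ell+1}^{-1})\big)=\tau(A_{L-\ell+1}^{-1}\Phi A_{L-\ell}),
\]
equations \eqref{eq:binv} and \eqref{eq:R} yield
\begin{equation}\label{eq:rev}
\CR(\check A)=\sum_{\ell=0}^{L-1}\CD\big(\Phi^*(A_{\ell+1}^{-1})\mid A_\ell^{-1}\big)=\CR(A)+b(A_0)-b(A_L).
\end{equation}

Fix $t>1$. Call a path \emph{admissible} if $A_0\preceq\id$ and $A_L\succeq t\id$. Call it \emph{increasing} if $A_\ell\succeq\Phi A_{\ell-1}$ for all $\ell$. With $R_\ell=(\Phi A_{\ell-1})^{-1}A_\ell$, set
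\[
\CR_+(A)=\sum_{\ell=1}^L\tau\,\psi\big(1/\max(R_\ell,1)\big).
\]
Then $\CR_+(A)\le\CR(A)$, with equality exactly for increasing paths.

Every admissible path has a \emph{lift} $\tilde A$, defined by $\tilde A_0=\id$ and
\[
\tilde A_\ell=\tilde K^{1/2}\max\big(\tilde K^{-1/2}A_\ell\tilde K^{-1/2},1\big)\tilde K^{1/2},\qquad\tilde K=\Phi\tilde A_{\ell-1}.
\]
The maximum is taken in the sense of functional calculus. The lift is increasing and satisfies $\tilde A_\ell\succeq A_\ell$, so it is admissible and $\tilde K\succeq\Phi A_{\ell-1}$. By the min-max principle, the ordered eigenvalues of $\tilde R_\ell=\tilde K^{-1}\tilde A_\ell$ satisfy
\begin{equation}\label{eq:lift}
1\le\lambda_j(\tilde R_\ell)\le\max(\lambda_j(R_\ell),1).
\end{equation}
In particular $\CR(\tilde A)\le\CR_+(A)$.

\begin{lemma}[No overshoot]\label{lem:apriori}
There is a path $A$ with $A_0=\id$, $A_L=t\id$ and $\id\preceq A_\ell\preceq t\id$ for all $\ell$, such that $\CR(A)\le\CR_+(A')$ for every admissible path $A'$.
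\end{lemma}

\begin{proof}
Let $A$ minimize $\CR$ among increasing admissible paths with $A_0=\id$, and let $m=\CR(A)$. The minimum exists because the sublevel sets are compact. Taking lifts, we get
\begin{equation}\label{eq:m}
m\le\CR_+(A')\le\CR(A')\qquad\text{for every admissible }A'.
\end{equation}
Since $A$ is increasing, $A_\ell\succeq\id$ for all $\ell$.

The path $t\check A$ is admissible, and \eqref{eq:rev} gives $\CR(t\check A)=m-b(A_L)$. By \eqref{eq:m}, it follows that $b(A_L)=0$ and that $\check A$ is increasing. The first fact says that $A_L$ is stationary. To use the second, let $a=\|A_L\|$. From $\check A_0\succeq a^{-1}\id$ we get $\check A_\ell\succeq a^{-1}\id$, that is, $A_\ell\preceq a\id$ for all $\ell$.

It remains to exclude $a>t$. Suppose that $a>t$, and let $E$ be the eigenprojection of $A_L$ for $a$. It is stationary. Let $j$ be the least index such that $A_\ell E=aE$ for all $\ell\ge j$. Then $j\ge1$. Since $a\id-A_{j-1}$ is positive semidefinite and does not annihilate $E$,
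\[
\tau(E\,\Phi A_{j-1})=\tau(EA_{j-1})<a\,\tau(E).
\]
Replace $A_\ell$ by $A_\ell-\varepsilon E$ for all $\ell\ge j$. For small $\varepsilon>0$ the path remains admissible. On these matrices the replacement is a congruence by the stationary matrix $\id-E+(1-\varepsilon/a)^{1/2}E$. Hence only the term $\CD(\Phi A_{j-1}\mid A_j)$ of $\CR$ changes. Its derivative at $\varepsilon=0$ is $a^{-2}\tau(E\,\Phi A_{j-1})-a^{-1}\tau(E)<0$, which contradicts \eqref{eq:m}.
\end{proof}

\subsection{A trigonometric inequality}
The bound of Lemma \ref{lem:apriori} confines $\log A_\ell$ to an interval of length less than $\pi$ when $t<e^\pi$. After centring, the sine is increasing on that interval. We use this as follows.

\begin{proposition}\label{prop:key}
Let $0<H<\pi$. There are $C$ and $L_0$, depending only on $H$, such that for $L\ge L_0$ every loop with $\id\preceq e^{H\ell/L}U_\ell\preceq e^H\id$ for all $\ell$ satisfies
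\[
\CB\le\Big(\frac LH+C\Big)\CR(U).
\]
\end{proposition}

\begin{remark}[The scalar continuum analogue]
This computation is not used below, but it explains the test functions. Let $v(z,x)$ be smooth and periodic in $x$, with $v(0,\cdot)=-H/2$ and $v(1,\cdot)=H/2$. Write $\langle\cdot\rangle$ for the mean in $x$, and put $\eta=v_z-v_x^2$. Integrating by parts, the KPZ action $\int_0^1\langle(\eta-v_{xx})^2\rangle dz$ equals $\int_0^1\langle\eta^2+v_{xx}^2\rangle dz$. The function $Y=\langle\sin v\rangle$ satisfies
\[
Y'=\langle\eta\cos v-(\sin v-Y)v_{xx}\rangle\le\sqrt{1-Y^2}\,\langle\eta^2+v_{xx}^2\rangle^{1/2}.
\]
For $H<\pi$, $\arcsin Y$ increases by $H$. So the action is at least $H^2$, which is the action of uniform growth.
\end{remark}

In this subsection $C$ denotes constants depending only on $H$. We write
\[
\varepsilon=H/L,\qquad\|X\|_p=(\tau|X|^p)^{1/p},\qquad\nabla X=\theta X-X,\qquad f[X]=\tau f(\log X).
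\]
For $|\beta|\le H/2$ define
\[
\chi(u)=\frac{\sin(u+\beta)-\sin\beta}{\cos\beta},\quad
\Xi(u)=\int_0^u\chi,\quad
f=\frac{\chi-u+\Xi}2,\quad g=\frac{\chi-u-\Xi}2 .
\]
The functions $f,g$ are entire in $u$ and smooth in $\beta$, and they vanish to second order at $u=0$. Since $\chi(u)=\sin u-\tan\beta\,(1-\cos u)$,
\begin{equation}\label{eq:HJ}
f'^2+g'^2=\tfrac12\big[(\chi'-1)^2+\chi^2\big]=(1+\tan^2\beta)(1-\cos u)=-\partial_\beta(f+g).
\end{equation}

We shall use Taylor's formula with remainders that do not depend on $d$. Let $F$ be holomorphic on the right half-plane, and let $X,Y$ be symmetric. Whenever $X+xY$ has spectrum in $[e^{-\pi},e^\pi]$,
\begin{equation}\label{eq:taylor}
\Big|\frac{\mathrm d^k}{\mathrm dx^k}\,\tau F(X+xY)\Big|\le C_{F,k}\|Y\|_k^k .
\end{equation}
To see this, write $F$ as a Cauchy integral over a fixed contour, differentiate the resolvent, and apply H\"older's inequality for $\tau$. The constant depends on $F$ only through its maximum on the contour.

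\begin{lemma}[Convolution step]\label{lem:conv}
Suppose that $\log U+\beta\id$ has spectrum in $[-H/2,H/2]$, and put $\Phi^\flat U=(\Phi^*(U^{-1}))^{-1}$. Then
\[
b(U)\le\big(f[U]-f[\Phi U]\big)+\big(g[\Phi^\flat U]-g[U]\big)+C\|\nabla U\|_4^4 .
\]
\end{lemma}

\begin{proof}
Let $K=\Phi U$ and $E=\frac12\nabla U$, so that $U=K-E$ and $\theta U=K+E$. The harmonic mean of these two matrices is $J=\theta\Phi^\flat U=K-EK^{-1}E$. By \eqref{eq:binv}, $b(U)=\frac12(\tau\log K-\tau\log J)$.

Put $\tilde g=g+u/2=(\chi-\Xi)/2$. Since $f=g+\Xi$ and $\Xi[U]=\Xi[\theta U]$, the claim is
\begin{equation}\label{eq:twopoint}
\big(\tilde g[K]-\tilde g[J]\big)-\big(\tfrac12\Xi[K+E]+\tfrac12\Xi[K-E]-\Xi[K]\big)\le C\|E\|_4^4 .
\end{equation}
Work in an orthonormal basis in which $K=\mathrm{diag}(e^{u_i})$. Set
\[
v_{ij}=E_{ij}e^{-(u_i+u_j)/2},\qquad\delta_{ij}=\tfrac12(u_i-u_j),\qquad\chi_i=\chi(u_i),\qquad\chi_i'=\chi'(u_i).
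\]
By \eqref{eq:taylor}, up to $O(\|E\|_4^4)$ the first bracket in \eqref{eq:twopoint} is
\[
\tau\big(\tilde g'(\log K)K^{-1}EK^{-1}E\big)=\frac1{4d}\sum_{i,j}v_{ij}^2\big(\chi'_i+\chi'_j-\chi_i-\chi_j\big).
\]
In the second bracket the odd orders cancel. The derivative of $x\mapsto\Xi(\log x)$ is $\chi(\log x)/x$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia}, up to $O(\|E\|_4^4)$ this bracket is
\[
\frac1{2d}\sum_{i,j}E_{ij}^2\,\frac{\chi_ie^{-u_i}-\chi_je^{-u_j}}{e^{u_i}-e^{u_j}}
=\frac1{4d}\sum_{i,j}v_{ij}^2\big((\chi_i-\chi_j)\coth\delta_{ij}-\chi_i-\chi_j\big),
\]
where terms with $u_i=u_j$ are defined by continuity. In the difference of the two brackets, the coefficient of $v_{ij}^2/(4d)$ is
\[
\chi_i'+\chi_j'-(\chi_i-\chi_j)\coth\delta_{ij}
=\frac{2\cos\big(\beta+\frac{u_i+u_j}2\big)\cos\delta_{ij}}{\cos\beta}\Big(1-\frac{\tan\delta_{ij}}{\tanh\delta_{ij}}\Big).
\]
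The matrix $K$ obeys the same spectral bounds as $U$, so $|u_i+\beta|\le H/2<\pi/2$. All three cosines are therefore positive, and $\tan\delta_{ij}/\tanh\delta_{ij}\ge1$. Each coefficient is non-positive, which proves \eqref{eq:twopoint}.
\end{proof}

\begin{lemma}[Sampling step]\label{lem:sample}
Let $p(u)$ be $f(u)$ or $-g(-u)$, and let $X,Y$ be symmetric with spectra in $[e^{-\pi},e^\pi]$. For $L\ge L_0(H)$,
\[
p[X]-p[Y]\le\Big(\frac1{2\varepsilon}+C\Big)\CD(Y\mid X)+\varepsilon\,(p'^2)[X]+C\varepsilon^2\|X-\id\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi=\id-X^{-1/2}YX^{-1/2}$, so that $\CD(Y\mid X)=\tau\psi(\id-\xi)$. The spectral bounds give
\begin{equation}\label{eq:L2}
\|X-Y\|_2^2\le C\|\xi\|_2^2\le C\,\CD(Y\mid X).
\end{equation}
By \eqref{eq:taylor}, it follows that $p[X]-p[Y]\le\tau(p'(\log X)\xi)+C\,\CD(Y\mid X)$.

Put $Z=2\varepsilon p'(\log X)$. Its operator norm is at most $1/2$ for large $L$. The inequality $\CD(\id-\xi\mid(\id+Z)^{-1})\ge0$ gives
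\[
\tau(Z\xi)\le\tau\psi(\id-\xi)+\tau\psi(\id+Z)\le\CD(Y\mid X)+\tfrac12\|Z\|_2^2+C\|Z\|_3^3 .
\]
Divide by $2\varepsilon$ and use $|p'(u)|\le C|u|$ on $[-\pi,\pi]$.
\end{proof}

\begin{lemma}[Error terms]\label{lem:errors}
A loop with spectra in $[e^{-\pi},e^\pi]$ satisfies
\[
\varepsilon^2\sum_\ell\|U_\ell-\id\|_2^2+\sum_\ell\|\nabla U_\ell\|_4^4\le C\,\CR(U).
\]
\end{lemma}

\begin{proof}
Let $F_\ell=U_\ell-\Phi U_{\ell-1}$. By \eqref{eq:L2}, $\sum_\ell\|F_\ell\|_2^2\le C\CR(U)$. The map $\Phi$ contracts $\|\cdot\|_2$ and fixes $\id$, so $\|U_\ell-\id\|_2^2\le L\sum_j\|F_j\|_2^2$. This bounds the first sum.

Let $V_\ell=\nabla U_\ell$. The parallelogram law and the identity $\Phi V_{\ell-1}=V_\ell-\nabla F_\ell$ give
\[
\|V_{\ell-1}\|_2^2-\tfrac14\|\nabla V_{\ell-1}\|_2^2=\|\Phi V_{\ell-1}\|_2^2\ge\|V_\ell\|_2^2-2\|\nabla V_\ell\|_2\|F_\ell\|_2 .
\]
Sum over $\ell$, using $V_0=V_L=0$. By Cauchy--Schwarz, $\sum_\ell\|\nabla V_\ell\|_2^2\le64\sum_\ell\|F_\ell\|_2^2$. Finally, summation by parts and H\"older's inequality yield
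\[
\|V_\ell\|_4^4=\tau\big(\big[(\theta^{-1}V_\ell)^3-V_\ell^3\big]U_\ell\big)\le3e^\pi\|V_\ell\|_4^2\,\|\nabla V_\ell\|_2 .
\]
Thus $\|V_\ell\|_4^4\le9e^{2\pi}\|\nabla V_\ell\|_2^2$, which bounds the second sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $f_\ell,g_\ell$ be the functions above for $\beta_\ell=\varepsilon\ell-H/2$. By hypothesis, Lemma \ref{lem:conv} applies to $U_\ell$ with $\beta=\beta_\ell$. We sum over $\ell$ and shift indices, using $U_0=U_L=\id$ and $f_\ell[\id]=g_\ell[\id]=0$. Together with Lemma \ref{lem:errors}, this gives
\[
\CB\le\sum_{\ell=1}^L\big(f_\ell[U_\ell]-f_{\ell-1}[\Phi U_{\ell-1}]\big)+\sum_{\ell=0}^{L-1}\big(g_{\ell+1}[\Phi^\flat U_{\ell+1}]-g_\ell[U_\ell]\big)+C\CR(U).
\]

For the first sum, apply Lemma \ref{lem:sample} with $p=f_{\ell-1}$, $X=U_\ell$ and $Y=\Phi U_{\ell-1}$. On $[-\pi,\pi]$ we have $f_\ell-f_{\ell-1}=\varepsilon\partial_\beta f_\ell+O(\varepsilon^2u^2)$ and $f_{\ell-1}'^2=f_\ell'^2+O(\varepsilon u^2)$. So the $\ell$-th term is at most
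\[
\Big(\frac1{2\varepsilon}+C\Big)\CD(\Phi U_{\ell-1}\mid U_\ell)+\varepsilon\big(f_\ell'^2+\partial_\beta f_\ell\big)[U_\ell]+C\varepsilon^2\|U_\ell-\id\|_2^2 .
\]

For the second sum, take $p(u)=-g_{\ell+1}(-u)$, $X=U_\ell^{-1}$ and $Y=\Phi^*(U_{\ell+1}^{-1})$. In the same way, the $\ell$-th term is at most
\[
\Big(\frac1{2\varepsilon}+C\Big)\CD\big(\Phi^*(U_{\ell+1}^{-1})\mid U_\ell^{-1}\big)+\varepsilon\big(g_\ell'^2+\partial_\beta g_\ell\big)[U_\ell]+C\varepsilon^2\|U_\ell-\id\|_2^2 .
\]

In each of the two sums the divergences add up to $\CR(U)$, by definition in the first case and by \eqref{eq:rev} in the second. The middle terms vanish for $\ell\in\{0,L\}$, and they cancel for the other $\ell$ by \eqref{eq:HJ}. The last terms are controlled by Lemma \ref{lem:errors}. Hence $\CB\le(\varepsilon^{-1}+C)\CR(U)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}(a)}\label{sec:epi}
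Let $1<t<e^\pi$, put $s=t^{1/L}$, and fix $H\in(\log t,\pi)$. Take the path $A$ of Lemma \ref{lem:apriori} and let $U_\ell=s^{-\ell}A_\ell$. This loop satisfies the hypothesis of Proposition \ref{prop:key}, since $e^{H\ell/L}U_\ell=e^{(H-\log t)\ell/L}A_\ell$. By \eqref{eq:R},
\[
\CR(A)=L\psi(1/s)+s^{-1}\big[\CR(U)-(s-1)\CB\big].
\]
As $L\to\infty$, $(s-1)(L/H+C)\to(\log t)/H<1$. So the bracket is non-negative for $L\ge L_0$, with $L_0$ independent of $N$ and $P$. By Lemma \ref{lem:apriori},
\begin{equation}\label{eq:aux}
\CR_+(A')\ge L\psi(1/s)\qquad\text{for every admissible }A'.
\end{equation}

We now return to the true action. The function $\psi(x)-s\psi(1/x)$ has derivative $(x-1)(x-s)/x^2$, so on $[1,\infty)$ it is minimal at $x=s$. Hence for all $x>0$,
\[
\psi(x)\ge\psi(\max(x,1))\ge\psi(s)+s\big[\psi(1/\max(x,1))-\psi(1/s)\big].
\]
Let $A'$ be any path from $\id$ to $t\id$. Apply this inequality to the eigenvalues of $(\Phi A'_{\ell-1})^{-1}A'_\ell$, sum over $\ell$, and use \eqref{eq:aux}. We get $\CA(A')\ge\alpha L\psi(s)=\frac2d\Ist(t\id)$.

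Thus the symmetry is not broken at $t\id$, and $t_c\ge t$. On the other hand, Theorem \ref{thm:upper} gives $\bar t_c(L)\le(1-\sin\frac\pi L)^{-L}$, which tends to $e^\pi$. \qed

\subsection{Proof of Theorem \ref{thm:deep}(b) and (c)}
We now use diagonal loops whose entries $U_\ell(i)$ depend only on the position $i$. On these, $\Phi U(i)$ is the mean of $U(i+m)$ over the mask. For a smooth function $u(z,x)$ on $[0,1]\times\R^D$ which is periodic in $x$ with respect to some lattice, let
\[
\CK u=\partial_zu-\Delta_xu-|\nabla_xu|^2 .
\]
From now on $\langle\cdot\rangle$ denotes the mean over both $z$ and $x$.

\begin{lemma}\label{lem:cont}
If $u(0,\cdot)=u(1,\cdot)=0$, there are loops such that, as $N\to\infty$ and then $L\to\infty$,
\[
L\,\CC\to\tfrac12\langle(\CK u)^2\rangle,\qquad\CB\to-\langle\CK u\rangle=\langle|\nabla_xu|^2\rangle .
\]
\end{lemma}

\begin{proof}
Let a uniform point of the mask have mean $\bar m$ and covariance $2\nu$ times the identity. For $i\in\{0,\dots,N-1\}^D$, put $x_{\ell,i}=(i+\ell\bar m)/\sqrt{\nu L}$ and $U_\ell(i)=\exp u(\ell/L,x_{\ell,i})$. Away from the boundary of the box, Taylor's formula gives, uniformly in $\ell$ and $i$,
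\[
\log R_\ell(i)=L^{-1}\CK u(\ell/L,x_{\ell,i})+O(L^{-3/2}).
\]
The remaining sites form a fraction $O(1/N)$, and $\log R_\ell$ is bounded there. The claims follow by viewing $\CC=\sum_\ell\tau\psi(R_\ell)$ and $\CB=-\sum_\ell\tau\log R_\ell$ as Riemann sums.
\end{proof}

\begin{proof}[Proof of (b)]
We use a hexagonal pattern. Choose $k_1,k_2,k_3\in\R^2$ with $k_1+k_2+k_3=0$ and $|k_j|^2=\pi$, and let $\omega(x)=\sum_j\cos(k_j\cdot x)$. Then $\Delta\omega=-\pi\omega$ and $\langle\omega^2\rangle=\langle\omega^3\rangle=\frac32$. Integration by parts gives $\langle|\nabla\omega|^2\rangle=\frac{3\pi}2$ and $\langle\omega|\nabla\omega|^2\rangle=\frac{3\pi}4$.

For $u=a\sin(\pi z)\,\omega(x)$ we obtain
\[
\langle(\CK u)^2\rangle=\tfrac32\pi^2a^2-2\pi a^3+O(a^4),\qquad2\langle|\nabla_xu|^2\rangle=\tfrac32\pi a^2 .
\]
By Lemma \ref{lem:cont}, $\limsup_L\limsup_NL\kappa\le\pi-\frac43a+O(a^2)$. This is less than $\pi$ for small $a>0$. The claim follows because $t_c=(1-\kappa)^{-L}$ by \eqref{eq:kappa}.
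\end{proof}

\begin{proof}[Proof of (c)]
We build a spike at one site, let it spread freely, and then remove it slowly. Let $L$ be large and $N>wL$. Choose the integer $k$ with $L^{5/4}\le2^k<2L^{5/4}$, and put $p_j=\Phi^j\mathbf 1_{\{0\}}$. This is a probability vector, and the local limit theorem gives $\max p_j\le Cj^{-3/2}$ for $1\le j\le L$. Set $U_0=1$ and
\[
U_\ell=1+2^\ell p_0\quad(1\le\ell\le k),\qquad
U_\ell=1+\min\{1,2-2\ell/L\}\,2^kp_{\ell-k}\quad(k\le\ell\le L).
\]

We estimate the cost in three ranges of $\ell$.
\begin{itemize}
\item For $\ell\le k$, we have $R_\ell=1$ outside $w^D$ sites, and $2^{-\ell}\le R_\ell\le2w^D$ on those sites. So $N^Dc_\ell=O(\ell)$.
\item For $k<\ell\le L/2$, we have $R_\ell=1$.
\item For $\ell>L/2$, we have $0\le1-R_\ell\le2^{k+1}L^{-1}p_{\ell-k}=o(1)$. So $N^Dc_\ell\le C4^kL^{-2}L^{-3/2}=O(1/L)$.
\end{itemize}
Altogether $N^D\CC=O(\log^2L)$.

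Let $j=\lfloor L/2\rfloor$. The terms $b(U_\ell)$ with $k\le\ell<j$ telescope, and $2^kp_{j-k}\le1$. Hence
\[
N^D\CB\ge\sum_i\log\big(1+2^kp_{j-k}(i)\big)-\log(1+2^k)\ge2^{k-1}-k-1 .
\]
Thus $\kappa=O(L^{-5/4}\log^2L)$, and $t_c=(1-\kappa)^{-L}\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
Put $H=\log t\ge\pi$. Let $v$ be smooth and periodic in $x$, with $v(0,\cdot)=0$ and $v(1,\cdot)=H$. Apply Lemma \ref{lem:cont} to $u=v-Hz$ and insert the resulting loops in \eqref{eq:excess}. Since $\CK v=H+\CK u$,
\[
\limsup_{L\to\infty}\limsup_{N\to\infty}\frac L{\alpha d}I_{L+1}(t\id)\le\frac14\big(H^2+\langle(\CK u)^2\rangle+2H\langle\CK u\rangle\big)=\frac14\langle(\CK v)^2\rangle .
\]

Fix an even smooth probability density supported in $[-1,1]$. Let $\zeta$ be its convolution with $y\mapsto\dist(y,2H\Z)$, and let $\varrho$ be its convolution with $y\mapsto\min\{\max\{y,0\},H\}$. With $a=2H+2$, the function
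\[
v(z,x)=\varrho\big(az-1-\zeta(\sqrt a\,x_1)\big)
\]
has the required boundary values, and
\[
\CK v=a\big[\varrho'-\varrho'^2\zeta'^2-\varrho''\zeta'^2+\varrho'\zeta''\big].
\]
The bracket is bounded by an absolute constant. It vanishes unless the argument of $\varrho$ is within distance $1$ of $\{0,H\}$, or the argument of $\zeta$ is within distance $1$ of $H\Z$. These cases occupy a fraction at most $4/a+2/H$ of the domain. Hence $\langle(\CK v)^2\rangle\le CH$.

For the lower bound, let $D=1$ and $w=2$. Let $A$ be a path from $\id$ to $t\id$, let $y=\CA(A)/\alpha$, and let $\tilde A$ be its lift. For $x\ge1$ we have $\psi(1/x)\le\frac12\log^2x\le\psi(x)$. So \eqref{eq:lift} gives
\[
\CR(\tilde A)\le\tfrac12\sum_\ell\tau\log^2\tilde R_\ell\le y .
\]
Apply \eqref{eq:rev} to the shorter path $(\tilde A_0,\dots,\tilde A_\ell)$. Its left side is non-negative, so $b(\tilde A_\ell)\le y$ for every $\ell$. Therefore
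\[
\log t\le\tau\log\tilde A_L=\sum_{\ell=1}^L\tau\log\tilde R_\ell+\sum_{\ell=0}^{L-1}b(\tilde A_\ell)\le\sqrt{2Ly}+Ly\le2Ly+\tfrac12 .
\]
The claim now follows from \eqref{eq:action}. \qed

\section{Conclusions}

The hidden layers of a CNN need not share the symmetry of its architecture, input and output. A convolution raises the determinant of a non-stationary covariance for free. Above a critical gain, this benefit exceeds the cost of leaving the stationary matrices and returning to them. A translation-invariant ansatz for the hidden covariances is therefore exact below $t_c$ and wrong above it, already for linear networks.

Several points remain open. We proved the limit $e^\pi$ only for filters of size two, because the identity \eqref{eq:binv} is special to them. For longer one-dimensional filters we have only the upper bound, although we expect the same limit. In two dimensions we do not know the limit, nor whether it exceeds $1$. We have not identified the optimal paths in the broken phase. Finally, Proposition \ref{prop:cond} is perturbative, with $\eta$ depending on the image size, and it does not cover the ReLU.

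\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:fc}]
(a) The sublevel sets are compact, so a minimizer exists. Given two minimizers, write them as $G_\ell G_\ell^\top$ and $G_\ell e^{\Lambda_\ell}G_\ell^\top$ with $\Lambda_\ell=\mathrm{diag}(\lambda_{\ell,j})$ and $\Lambda_0=\Lambda_L=0$. Put $A_\ell(x)=G_\ell e^{x\Lambda_\ell}G_\ell^\top$. Then $\tau\log A_\ell(x)$ is affine in $x$, and
\[
\tr\big(A_{\ell-1}(x)^{-1}A_\ell(x)\big)=\sum_{i,j}(G_{\ell-1}^{-1}G_\ell)_{ij}^2\,e^{x(\lambda_{\ell,j}-\lambda_{\ell-1,i})}
\]
is convex. It is strictly convex for the first $\ell$ with $\Lambda_\ell\ne0$. So there is no such $\ell$, and the minimizer is unique.

By uniqueness, the minimizer is invariant under conjugation by every orthogonal matrix commuting with $Q$. It is thus scalar on each eigenspace of $Q$. There it remains to minimize $\sum_\ell\alpha_\ell\psi(s_\ell)$ subject to $\prod_\ell s_\ell=t$. The Lagrange condition says that $\alpha_\ell(s_\ell-1)$ does not depend on $\ell$, which gives the formula.

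(b) We have $\tau(Q^{-1}A)=\tau(Q^{-1}\Phi_\ell A)$, so $\CD(A\mid Q)=\CD(\Phi_\ell A\mid Q)+b_\ell(A)$. The inequality follows from \eqref{eq:layer}. If $Q'$ is stationary, equality is attained at $A=Q'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
By a theorem of Sra \cite{Sra}, the function $\delta$ defined by
\[
\delta(A,B)^2=\tau\log\tfrac{A+B}2-\tfrac12\tau\log A-\tfrac12\tau\log B
\]
is a metric on positive definite matrices. We have $\delta(A,B)^2=\tau\varphi(B^{-1}A)$ with $\varphi(x)=\log\frac{1+x}{2\sqrt x}\le\psi(x)$. Let $M=\max\{M_1,\dots,M_{L-1}\}$.

Let $\bar A$ be an average of at most $M$ orthogonal conjugates of $A$. If $A$ has $k$ eigenvalues above $y$, then $\bar A\preceq y\id$ as quadratic forms on a subspace of codimension at most $Mk$. So $\bar A$ has at most $Mk$ eigenvalues above $y$. The same holds for eigenvalues below $y$. The function $\varphi$ vanishes at $1$ and is monotone on each side of $1$. Integrating over $y$ gives
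\begin{equation}\label{eq:count}
\delta(\bar A,\id)^2\le M\,\delta(A,\id)^2 .
\end{equation}
For a loop it follows that $\delta(U_\ell,\id)\le\sqrt{c_\ell}+\sqrt M\,\delta(U_{\ell-1},\id)$. Hence $\delta(U_\ell,\id)^2\le LM^L\CC$.

It now suffices to show that $b_\ell(A)\le8M^2\delta(A,\id)^2$. Enumerate the translates of $A$ appearing in $\Phi_\ell A$ as $X_1,\dots,X_{M_\ell}$, and let $\bar X_j$ be the average of the first $j$. Then
\[
b_\ell(A)=\sum_{j=2}^{M_\ell}\frac j{M_\ell}\,G_j(1/j),
\]
where
\[
G_j(\lambda)=\tau\log\big(\lambda X_j+(1-\lambda)\bar X_{j-1}\big)-\lambda\,\tau\log X_j-(1-\lambda)\,\tau\log\bar X_{j-1}.
\]
Each $G_j$ is concave and non-negative on $[0,1]$. So $G_j(\lambda)\le2G_j(\frac12)=2\delta(X_j,\bar X_{j-1})^2$. By \eqref{eq:count} and the triangle inequality, this is at most $8M\delta(A,\id)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
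In this proof we do not normalize $\bK^{(1)}$. Let $F_r$ be the closed set of paths with $\|Q_{L+1}-Q\|\le r$ and $\dist(Q_\ell,\mathcal S)\le r$ for $2\le\ell\le L$. The rate function \eqref{eq:rate} is good, so its infimum over $F_r$ increases to $\Ist(Q)$ as $r\downarrow0$. Choose $\rho,c>0$ such that the infimum over $F_{2\rho}$ exceeds $I_{L+1}(Q)+2c$.

Realize the covariances of the linear and of the nonlinear network with the same independent standard Gaussian vectors $Z^{(\ell)}_c$, taking $h^{(\ell)}_c=(\bK^{(\ell,n)})^{1/2}Z^{(\ell)}_c$ in each network. By a Chernoff bound, there is $R$ such that the event $\Omega_n=\{\sum_{\ell\le L}\sum_c|Z^{(\ell)}_c|^2\le Rn\}$ satisfies
\[
\PP(\Omega_n^c)\le e^{-n(I_{L+1}(Q)+2c)}\qquad\text{for large }n .
\]
On $\Omega_n$, and for $\eta\le1$, all covariances of both networks are bounded uniformly in $n$. The matrix square root is uniformly continuous on bounded sets. By induction on $\ell$ and the Cauchy--Schwarz inequality, there is $\eta>0$, independent of $n$, such that corresponding covariances of the two networks differ by at most $\delta/2$ on $\Omega_n$.

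On $\Omega_n$, the conditioning event therefore occurs whenever the linear output covariance is at distance less than $\delta/2$ from $Q$. By the LDP lower bound, its probability is at least $e^{-n(I_{L+1}(Q)+o(1))}$. On the other hand, if both events in the statement occur on $\Omega_n$, then the linear path lies in $F_{2\rho}$. By the LDP upper bound, their intersection has probability at most $2e^{-n(I_{L+1}(Q)+2c)}$ for large $n$. Dividing the two bounds completes the proof.
\end{proof}

\end{document}
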